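\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[algo2e,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\pr}[1]{\Pr\!\left[{#1}\right]}
\newcommand{\cc}{\textsc{CongClique}}
\newcommand{\select}{\textsc{Select}}


\begin{document}

\title{Deterministic Massively Parallel 2-Ruling Sets\\ from Chebyshev's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Pai and Pemmaraju (PODC 2022) that a $2$-ruling set of an $n$-node graph can be computed \textit{deterministically} in $O(\log\log n)$ rounds, both in the linear memory Massively Parallel Computation model and in the Congested Clique model.
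The proof applies Chebyshev's inequality to the hash functions $v \mapsto (av+b) \bmod q$.
It needs no coloring, no higher-moment tail bound, no routing theorem, and no distributed Maximal Independent Set algorithm.
We then show that three calls to the same sampling step suffice, if their probabilities are suitable powers of the degrees.
This gives a short proof of the stronger $O(1)$-round bound of Giliberti and Parsaeian (DISC 2024) as well.
\end{abstract}

\section{Introduction}
A \textit{2-ruling set} of a graph is a set of pairwise non-adjacent nodes from which every node can be reached by a path of length at most two.
Every maximal independent set (MIS) is an example, but in models with all-to-all communication the known algorithms for 2-ruling sets are much faster than those for MIS.
Pai and Pemmaraju~\cite{PP22} proved that $O(\log\log n)$ rounds suffice deterministically in the Massively Parallel Computation (MPC) model with $\tilde{O}(n)$ memory per machine and in the Congested Clique (\cc) model.
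Cambus, Kuhn, Pai, and Uitto~\cite{CKPU23} then found a randomized $O(1)$-round algorithm, which Giliberti and Parsaeian~\cite{GP24} made deterministic.

Both deterministic proofs have many parts.
The one in~\cite{PP22} combines Linial's color reduction, $\Theta(\log n/\log\Delta)$-wise independent hashing for maximum degree $\Delta$, and the Bellare--Rompel tail bound. Once the degrees are polylogarithmic, it calls a separate deterministic MIS algorithm.
The one in~\cite{GP24} uses the same tail bound, classifies nodes as good, bad, or lucky bad, splits the bad nodes into $O(\log\Delta)$ degree classes, and derandomizes a step of Luby's algorithm for all these classes at once.

This paper derives both round bounds from one elementary sampling statement, Theorem~\ref{thm:derand}.
The $O(\log\log n)$ bound is Theorem~\ref{thm:loglog} and the $O(1)$ bound is Theorem~\ref{thm:const}.
They hold in both models for every graph with $n$ nodes and $m$ edges. In MPC they need $O(n)$ words per machine and $O(m+n)$ words in total.

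The simplification comes from asking less of a sample.
In~\cite{PP22} the sample must hit \emph{every} large neighborhood. This calls for failure probability $1/\mathrm{poly}(n)$, and hence for high independence and a separate treatment of low degrees.
We let the sample miss neighborhoods, and charge each miss the number $\mu$ of sampled nodes that the neighborhood expected.
Under pairwise independence a miss has probability $O(1/\mu)$, so the expected charge is $O(1)$ per node, whatever its degree.
With a uniform sampling probability $p$, this says that $O(n/p)$ edges survive. That is enough to derandomize the algorithm of Berns, Hegeman, and Pemmaraju~\cite{BHP12}, which takes $p=\sqrt{n/m}$.
For the constant bound we sample a node of degree $d$ with probabilities $d^{-1/2}$, $d^{-3/4}$, and $d^{-1/4}$ in turn, and each sample is analyzed by a single sum over the whole graph.

\subsection{The MPC and \cc{} Models}
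The input is a simple graph $G=(V,E)$ with $m$ edges and $V=\{1,\ldots,n\}$, where $n \ge 2$.\footnote{Arbitrary $O(\log n)$-bit identifiers can first be replaced by their ranks. This takes one round in \cc. In MPC it is a standard use of sorting, which takes $O(1)$ deterministic rounds for $N$ items when machines have $N^{\Omega(1)}$ words~\cite{Goo99,GSZ11}.}
A \emph{word} has $O(\log n)$ bits.

In the MPC model~\cite{KSV10,GSZ11} the edges are initially spread over $M$ machines with $S$ words of memory each. In a synchronous round a machine computes locally, and sends and receives at most $S$ words.
The \emph{linear memory} regime allows $S=\tilde{O}(n)$.
Our algorithms run whenever $M=O(n)$ and $S \ge C(n+m/M)$ for an absolute constant $C$. In particular, $1+\lfloor m/n\rfloor$ machines with $O(n)$ words each are enough.

In the \cc\ model~\cite{LPPP03} there are $M=n$ machines, one per node, and each initially knows the edges at its node. In a round every machine may send one word to each other machine.

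\subsection{Other Related Work}
The loop in Algorithm~\ref{alg:loglog}, with its sampling probability and its use of the number of edges to measure progress, is that of Berns, Hegeman, and Pemmaraju~\cite{BHP12}. They sample independently and obtain $O(\log\log n)$ rounds in expectation.
Two ideas in Algorithm~\ref{alg:const} come from~\cite{CKPU23}: sampling with probability $d^{-1/2}$, and covering all neighbors of a node by selecting one of them.
Giliberti and Parsaeian~\cite{GP24} already tolerate failure probabilities that depend on the degree, pay for failures in edges, and follow the first sample by a sparser one.
What we add is the cost function of Theorem~\ref{thm:derand}, for which second moments suffice, and the schedule of three probabilities, whose analysis needs no degree classes.

The derandomization tools are standard.
The hash functions are those of Carter and Wegman~\cite{CW79}, and their use with Chebyshev's inequality is the two-point sampling of Chor and Goldreich~\cite{CG89}.
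Pairwise independent marking, with conflicts resolved in favor of the larger degree, appears in Luby's MIS algorithm~\cite{Lub86}.
As in~\cite{PP22}, we fix $\Theta(\log n)$ seed bits at a time, following Censor-Hillel, Parter, and Schwartzman~\cite{CPS17}.
Cho, Dory, Maus, and de Vos~\cite{CDMV26} apply related methods to general hitting set problems in MPC.

\subsection{Technical Preliminaries}\label{sec:prelim}
Apart from one initial redistribution of the edges, all our communication consists of adding vectors.

\begin{lemma}\label{lem:sum}
If every machine holds a vector of $L=O(n)$ integers of $O(\log n)$ bits, then in both models all machines can learn the sum of these vectors in $O(1)$ rounds.
\end{lemma}
\begin{proof}
Cut the coordinates into $M$ blocks of size at most $\lceil L/M\rceil$. Machine $i$ receives block $i$ of every vector and sends the sum of these blocks to everyone. Each machine handles $O(L+M)=O(n)$ words, and for $M=n$ each message has $O(1)$ words.
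\end{proof}

One such sum tells all machines all degrees.
We may then assume that each node has a \emph{host}, a machine that stores all its edges. In \cc\ this is given. In MPC, assign the nodes to machines in order, moving to the next machine once the degrees assigned to the current one add up to more than $2m/M$, and send each edge to the hosts of its endpoints. A host receives at most $2m/M+n$ edges.

\paragraph*{Notation:}
The neighborhood $N(v)$ and the degree $d_v=|N(v)|$ always refer to the input graph $G$, and so do distances.
For $Z\subseteq V$, we write $E(Z)$ for the edge set of the induced subgraph $G[Z]$, and $e(Z)=|E(Z)|$.
We fix a prime $q$ with $n<q\le 2n$, which exists by Bertrand's postulate.

\section{Deterministic Ruling Set Algorithms}
We first analyze a pairwise independent sample, and then find deterministically a sample that is as good as the average. Repeating this step proves the theorem of~\cite{PP22} in Section~\ref{sec:loglog}. Section~\ref{sec:const}, on which that proof does not depend, reduces the number of repetitions to three.

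\subsection{Reducing Randomness via Pairwise Independence}
Given probabilities $p\colon V\to[0,1]$, put
\[
\mu(u)=\sum_{v\in N(u)}p(v).
\]
We call a node $u$ \emph{starved} by a set $Z\subseteq V$ if $|N(u)\cap Z|\le \mu(u)/2$. In particular, a node with no neighbor in $Z$ is starved.

\begin{lemma}\label{lem:seed}
Suppose that every $p(v)$ is a multiple of $1/q$. Choose $a,b\in\{0,\ldots,q-1\}$ independently and uniformly, and let $Z_{a,b}=\{v\in V \mid (av+b)\bmod q<q\,p(v)\}$. Then
\begin{enumerate}
\item $\pr{u,v\in Z_{a,b}}=p(u)p(v)$ for all nodes $u\ne v$, and
\item $\mu(u)\cdot\pr{u\text{ is starved by }Z_{a,b}}\le 4$ for every node $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\neq v$ the map $(a,b)\mapsto(au+b,av+b)$ is a bijection of $\mathbb{F}_q^2$. So the events $v\in Z_{a,b}$ are pairwise independent and have probabilities $p(v)$, which gives the first claim. It follows that $|N(u)\cap Z_{a,b}|$ has mean $\mu(u)$ and variance at most $\mu(u)$. If $\mu(u)>0$, then by Chebyshev's inequality $u$ is starved with probability at most $4/\mu(u)$.
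\end{proof}

\subsection{Fixing the Seed by Conditional Expectations}
A sample pays for the edges it induces and for the nodes it starves. The weights $c$ and $w$ below are all equal to $1$ until Section~\ref{sec:const}.

\begin{theorem}\label{thm:derand}
Let $p\colon V\to\{0\}\cup[1/n,1]$ and $w\colon V\to\{0,\ldots,n\}$ be known to all machines, and let each edge $uv$ have a weight $c(uv)\in\{1,\ldots,n\}$ known to the hosts of $u$ and $v$. In $O(1)$ deterministic rounds of either model, all machines can learn a set $Z\subseteq\{v\mid p(v)>0\}$ such that
\[
\Psi(Z):=\sum_{uv\in E(Z)}c(uv)+\sum_{u\text{ starved by }Z}w(u)\mu(u)
\;\le\;4\sum_{uv\in E}c(uv)p(u)p(v)+4\sum_{u\in V}w(u).
\]
\end{theorem}
\begin{proof}
Round each $p(v)$ up to a multiple of $1/q$, which at most doubles it. Define $Z_{a,b}$ and the cost $\Psi'$ from the rounded probabilities. Rounding decreases no $\mu(u)$, so starved nodes stay starved and $\Psi\le\Psi'$. By Lemma~\ref{lem:seed}, $\E[\Psi'(Z_{a,b})]$ is at most the claimed bound.

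Choose $a$ to minimize $\sum_b\Psi'(Z_{a,b})$, and then choose $b$ to minimize $\Psi'(Z_{a,b})$, taking the smallest minimizer each time. The cost of $Z=Z_{a,b}$ is at most the average cost, as required.

To implement this, assign the term of each edge to its smaller endpoint. Then $q\Psi'(Z_{a,b})$ is a sum of one $O(\log n)$-bit integer per node, which the host of that node can compute for any $(a,b)$ without communication. So each of the two choices takes one application of Lemma~\ref{lem:sum}, with one coordinate for each of the $q$ candidates. Every machine then computes $Z$ from $a$, $b$, and $p$.
\end{proof}

\subsection{Deterministic 2-Ruling Sets}\label{sec:loglog}
All machines maintain an independent set $U$ and the set $A$ of \emph{active} nodes, those at distance more than $2$ from $U$. At the start, $U$ consists of the isolated nodes and $A=V\setminus U$. For a set $Z\subseteq A$ known to all machines, we use the following operation.
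\begin{quote}
$\select(Z)$: Compute an MIS $I$ of $G[Z]$ greedily, scanning the nodes $v\in Z$ by decreasing $d_v$ and breaking ties by identifier. Add $I$ to $U$, and remove from $A$ all nodes within distance $2$ of $I$.
\end{quote}
Since $Z\subseteq A$, the set $U$ stays independent. Every node of $Z$ is within distance $1$ of $I$, so the nodes of $Z$ and all their neighbors end up inactive. Hence $\select(A)$ turns $U$ into a 2-ruling set, and
\begin{equation}\label{eq:starved}
\text{every node that is active after $\select(Z)$ is starved by $Z$.}
\end{equation}

If $e(Z)=O(n)$, then $\select(Z)$ takes $O(1)$ rounds by Lemma~\ref{lem:sum}. As in~\cite{BHP12}, give each edge of $G[Z]$ to the host of its smaller endpoint. One sum announces how many edges each machine has, which reveals $e(Z)$ however large it is. Each machine writes its edges into its own segment of an otherwise zero vector of length $2e(Z)$, and a second sum reveals $G[Z]$. Every machine now computes $I$ locally. Two more sums announce the nodes within distance $1$, and then $2$, of $I$.

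\RestyleAlgo{boxruled}
\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{\textsc{Uniform-2-Ruling-Set}$(G)$\label{alg:loglog}}
$U\leftarrow\{v\mid d_v=0\}$, $A\leftarrow V\setminus U$\;
\While{$e(A)>32n$}{
  Obtain $Z$ from Theorem~\ref{thm:derand} with $c=w=1$, $p=\sqrt{n/e(A)}$ on $A$, and $p=0$ outside $A$\;
  $\select(Z)$\;
}
$\select(A)$\;
\Return $U$\;
\end{algorithm2e}

\begin{theorem}\label{thm:loglog}
In both the linear memory MPC model and the \cc\ model, Algorithm~\ref{alg:loglog} is a deterministic $O(\log\log n)$-round algorithm that outputs a $2$-ruling set of $G$.
\end{theorem}
\begin{proof}
Consider an iteration that shrinks $A$ to $A'$, and let $\rho=\sqrt{n/e(A)}\in[1/n,1]$. Theorem~\ref{thm:derand} gives $\Psi(Z)\le 4\rho^2e(A)+4n=8n$. So $e(Z)\le 8n$, and the iteration takes $O(1)$ rounds. By~\eqref{eq:starved},
\[
2\rho\, e(A')\le\sum_{u\in A'}\mu(u)\le\Psi(Z)\le 8n,
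\qquad\text{and hence}\qquad
\frac{e(A')}{16n}\le\sqrt{\frac{e(A)}{16n}}.
\]
The ratio $e(A)/(16n)$ starts below $n$, so the loop ends within $\lceil\log_2\log_2 n\rceil$ iterations. The final call $\select(A)$ then takes $O(1)$ rounds and makes $U$ a 2-ruling set.
\end{proof}

\subsection{Deterministic 2-Ruling Sets in Constant Rounds}\label{sec:const}
Algorithm~\ref{alg:const} replaces the loop by three samples. The first leaves few active edges and the second leaves few active nodes, both counted with weights that depend on the degrees. Together these two bounds let the third sample leave only $O(n)$ edges. Recall that $d_v$ is the degree in the input graph and is never updated.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{\textsc{Three-Sample-2-Ruling-Set}$(G)$\label{alg:const}}
$U\leftarrow\{v\mid d_v=0\}$, $A\leftarrow V\setminus U$\;
\For{$i=1,2,3$}{
  Obtain $Z_i$ from Theorem~\ref{thm:derand} with row $i$ of Table~\ref{tab:param}, and $p=0$ outside $A$\;
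  $\select(Z_i)$\;
}
$\select(A)$\;
\Return $U$\;
\end{algorithm2e}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccc}
$i$ & $p(v)$ for $v\in A$ & $c(uv)$ & $w(u)$\\ \hline
$1$ & $d_v^{-1/2}$ & $1$ & $1$ for all $u \in V$\\
$2$ & $d_v^{-3/4}$ & $\min\{d_u,d_v\}$ & $1$ for all $u \in V$\\
$3$ & $d_v^{-1/4}$ & $1$ & $\lceil d_u^{1/4}\rceil$ for $u\in A$, and $0$ otherwise
\end{tabular}
\caption{The parameters of the three samples.}\label{tab:param}
\end{table}

\begin{theorem}\label{thm:const}
In both the linear memory MPC model and the \cc\ model, Algorithm~\ref{alg:const} is a deterministic $O(1)$-round algorithm that outputs a $2$-ruling set of $G$.
\end{theorem}
\begin{proof}
Let $A_i$ be the active set after $\select(Z_i)$. The output is a 2-ruling set as before, so it remains to show that $Z_1$, $Z_2$, $Z_3$, and $A_3$ each induce $O(n)$ edges. In the paragraph on $Z_i$, the symbols $p$, $c$, $w$, $\mu$, and $\Psi$ refer to row $i$. Note that $e(Z_i)\le\Psi(Z_i)$, since $c\ge1$.

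\medskip\noindent\emph{First sample.}
By the AM--GM inequality, $\sum_{uv\in E}(d_ud_v)^{-1/2}\le\frac12\sum_{uv\in E}(d_u^{-1}+d_v^{-1})\le n/2$. Hence $\Psi(Z_1)\le 6n$. By AM--GM again and~\eqref{eq:starved},
\begin{equation}\label{eq:edges}
\sum_{uv\in E(A_1)}(d_ud_v)^{-1/4}
\le\frac12\sum_{uv\in E(A_1)}\bigl(d_u^{-1/2}+d_v^{-1/2}\bigr)
\le\frac12\sum_{u\in A_1}\mu(u)\le 3n.
\end{equation}

\medskip\noindent\emph{Second sample.}
Since $\min\{d_u,d_v\}\le(d_ud_v)^{1/2}$, each edge $uv\in E(A_1)$ has $c(uv)p(u)p(v)\le(d_ud_v)^{-1/4}$. So~\eqref{eq:edges} gives $\Psi(Z_2)\le 12n+4n=16n$.
Let $I$ be the MIS computed by $\select(Z_2)$. By the scanning order, each $v\in Z_2\setminus I$ has an edge to a node of $I$ of degree at least $d_v$. This edge has weight $d_v$, and different nodes $v$ give different edges. Therefore
\[
\sum_{u\in V}|N(u)\cap(Z_2\setminus I)|=\sum_{v\in Z_2\setminus I}d_v\le\sum_{uv\in E(Z_2)}c(uv).
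\]
Let $T$ be the set of all nodes, active or not, that have a neighbor in $A_2$. A node $u\in T$ has no neighbor in $I$, because the nodes of $A_2$ are at distance more than $2$ from $I$. So either $u$ is starved by $Z_2$, or $\mu(u)<2|N(u)\cap(Z_2\setminus I)|$. Each $v\in A_2$ contributes $p(v)$ to $\mu(u)$ for each of its $d_v$ neighbors $u$, and all of these lie in $T$. Hence
\begin{equation}\label{eq:nodes}
\sum_{v\in A_2}d_v^{1/4}=\sum_{v\in A_2}d_v\,p(v)\le\sum_{u\in T}\mu(u)
\le\sum_{u\text{ starved by }Z_2}\mu(u)+2\sum_{uv\in E(Z_2)}c(uv)
\le 2\Psi(Z_2)\le 32n.
\end{equation}

\medskip\noindent\emph{Third sample.}
We have $\sum_{uv\in E}p(u)p(v)\le 3n$ by~\eqref{eq:edges}, since $A_2\subseteq A_1$, and $\sum_u w(u)\le 33n$ by~\eqref{eq:nodes}. So $\Psi(Z_3)\le 144n$. An edge $uv\in E(A_3)$ with $d_u\ge d_v$ has $w(u)p(v)\ge1$. By~\eqref{eq:starved}, it follows that
\[
e(A_3)\le\sum_{u\in A_3}w(u)\mu(u)\le\Psi(Z_3)\le 144n.\qedhere
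\]
\end{proof}

\section{Future Work}
Our algorithms rely on linear memory, above all to collect $G[Z]$ on a single machine. It is natural to ask whether charging for missed neighborhoods can also simplify the deterministic algorithms for sublinear memory~\cite{GP24,JKPS25}. A second question is whether a similar argument applies to MIS. There only the neighbors of $I$ become inactive, so~\eqref{eq:starved} fails and a different cost function would be needed.

\end{document}
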